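# Average Stepsizes in Perturbation Methods for Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbation methods of Kallio and Ruszczyński compute their stepsize from a gap and from a subgradient projected on the cone of feasible directions. A single stepsize can be arbitrarily small. We show that the stepsizes are large on average unless the gap falls geometrically. This holds on arbitrary closed convex sets, for convex-concave functions with Lipschitz gradients and for gradient or proximal perturbations, provided that the cone is used in the stepsize only. On boxes this is the original method. The gap drops below $\varepsilon$ within $O(1/\varepsilon)$ iterations, and convergence is linear under an error bound. The size of the gradient enters only through a logarithm. Its best base is determined, and for the unrelaxed step it is the golden ratio. The argument also yields an explicit Polyak stepsize for projected and proximal gradient methods. Given the optimal value, it retains the unconstrained rates, up to this logarithmic term, even if the gradient does not vanish at the solution.

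**Key words:** Saddle point, Polyak stepsize, rate of convergence, linear programming.

## 1. Introduction

Let $X\subset R^n$ and $Y\subset R^m$ be closed convex sets, and suppose that a finite convex-concave function $L$ has a saddle point on $Z=X\times Y$. Kallio and Ruszczyński [6] proposed the following way to find one. At $z=(x,y)$ they select a perturbed point $(\xi,\eta)\in Z$ and compute

$$E=L(x,\eta)-L(\xi,y),\qquad g=\big(L_x(x,\eta),\,-L_y(\xi,y)\big).$$

The next point is

$$z^+=[z+\tau d]_Z,\qquad d=[-g]_C,\qquad \tau=\gamma E/\|d\|^2. \tag{1.1}$$

Here brackets denote projections, $\gamma\in(0,2)$, and $C$ is a product of closed convex cones containing the feasible directions at $x$ and $y$. Their convergence theorem gives no rate, and it holds equally well when $C$ is the whole space. Their linear programming code, however, uses the cone of active bounds. We ask what this cone does for the speed of the method.

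Near a solution on the boundary, $E$ tends to zero while $g$ in general does not. Without the cone the stepsizes vanish, and even linear programs can require order $\varepsilon^{-2}$ iterations to reach $E<\varepsilon$. With the cone there is still no lower bound on a single stepsize, because $d=-g$ at every interior point.

Fast rates for related methods come from just such a bound. The extragradient method of Korpelevich [7], whose $O(1/k)$ rate is due to Nemirovski [10], uses a constant stepsize. The stepsizes of Solodov and Tseng [17] for affine problems are bounded below by construction. For Polyak's stepsize [12], which is the minimization case of (1.1), the smooth rates of Hazan and Kakade [3], Orabona and D'Orazio [11] and He et al. [5] rest on inequalities such as $\|\nabla f\|^2\le2\lambda(f-f^*)$, which fail at a constrained minimum. The sharper bound of Richtárik, Gruntkowska and Li [14, Theorem 3.5] for a constrained Polyak-type rule assumes that the gradient vanishes at the solution. Level and minorant methods (Lan [8], Devanathan and Boyd [1]) avoid the difficulty by projecting on the intersection of the feasible set with cuts, which requires an inner solver. Directions reduced by active constraints also appear in He [4] and in Larsson, Patriksson and Strömberg [9].

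Our purpose is to bound the *sum* of the stepsizes. We take $\tau$ from (1.1), with the smallest cone, and move to $[z-\tau g]_Z$. If $Z$ is a box, this is the same point as in (1.1). On general sets the change is needed. The idea is that a short step must reduce either the gap or the reduced gradient by a fixed factor, while these quantities can grow only at the expense of long steps. The first half of this observation is familiar from Radzik's analysis [13] of Newton's method for fractional programs, where the problem stays fixed during the iterations.

For $\lambda$-Lipschitz gradients, gradient perturbations with parameter $1/\lambda$ and fixed $\gamma$, we obtain $E<\varepsilon$ within

$$O\Big(1+\frac{\lambda D^2}{\varepsilon}+\log^+\frac{\|\nabla L(z^0)\|\,D}{\varepsilon}\Big)$$

iterations, where $D$ is the initial distance to the saddle points. Neither the dimension nor the shape of $Z$ appears. The leading order is that of the extragradient method. What is new is that the explicit stepsize (1.1) attains it, with no line search or safeguard.

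For minimizing a convex $f$ with a $\lambda$-Lipschitz gradient and known minimum value $f^*$ on $X$, the method reads

$$x^+=[x-\tau\nabla f(x)]_X,\qquad \tau=\frac{f(x)-f^*}{\|[-\nabla f(x)]_{C}\|^2}.$$

It reaches any accuracy $\varepsilon\le f(x^0)-f^*$ in at most

$$1+\frac{4\lambda D^2}{\varepsilon}+\log_\varphi\frac{\|\nabla f(x^0)\|\,D}{\varepsilon},\qquad \varphi=\frac{1+\sqrt5}{2}, \tag{1.2}$$

steps, and $\varphi$ cannot be replaced by a larger number.

The method is stated in Section 2, and the main estimate is proved in Section 3. Section 4 treats the three perturbations of [6] and contains the proof of (1.2). Section 5 concerns linear programming. The examples of Section 6 show in what sense the results are sharp.

The set of saddle points is denoted by $Z^*$. For iterates $z^k$ we write $D_k=\operatorname{dist}(z^k,Z^*)$ and $D=D_0$. We put $\log^+=\max(0,\log)$ and

$$\beta=\tfrac12\big(1+\sqrt{1+4\gamma}\big),$$

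so that $\beta^2=\beta+\gamma$ and $1<\beta<2$.

## 2. The method

Simple nonsmooth terms can be included at no cost. Let

$$L(x,y)=K(x,y)+h_1(x)-h_2(y),$$

where $K$ is convex-concave and $h_1,h_2$ are finite and convex. Define $h(z)=h_1(x)+h_2(y)$ on $Z$ and $h=+\infty$ elsewhere, and set

$$P_\tau(z)=\arg\min_u\big\{\tau h(u)+\tfrac12\|u-z\|^2\big\},\qquad \sigma(z,g)=\min\{\|g+v\|: v\in\partial h(z)\}.$$

The function $\sigma(z,\cdot)$ is 1-Lipschitz. If $h_1=h_2=0$, then $P_\tau$ is the projection on $Z$. In that case Moreau's decomposition gives $\sigma(z,g)=\|[-g]_C\|$, with $C$ the closure of the cone of feasible directions at $z$.

For $z=(x,y)$ and $w=(\xi,\eta)$ in $Z$ let

$$\Phi(z,w)=L(x,\eta)-L(\xi,y),\qquad G(z,w)=\big(K_x(x,\eta),\,-K_y(\xi,y)\big),$$

where $K_x$ and $K_y$ are fixed selections of subgradients. The function $\Phi$ is antisymmetric, convex in $z$ and concave in $w$. A point $z$ lies in $Z^*$ if and only if $\Phi(z,\cdot)\le0$.

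**Initialization.** Take $z^0\in Z$ and $\gamma\in(0,2)$, and start with $k=0$.

**Perturbation.** Select $w^k\in Z$ with $E_k=\Phi(z^k,w^k)\ge0$.

**Stopping test.** Terminate if $E_k=0$.

**Direction finding.** Compute $g^k=G(z^k,w^k)$ and $\sigma_k=\sigma(z^k,g^k)$.

**Update.** Put

$$z^{k+1}=P_{\tau_k}(z^k-\tau_kg^k),\qquad \tau_k=\gamma E_k/\sigma_k^2, \tag{2.1}$$

and return to Perturbation with $k+1$ in place of $k$.

Suppose that $h_1=h_2=0$ and that $Z$ is a box, possibly unbounded. Then $d_i$ differs from $-g_i$ only if $z_i$ is at a bound and $-g_i$ points outwards. Both (1.1) and (2.1) leave such a coordinate where it is, so the two updates agree.

For $z,w\in Z$ and $g=G(z,w)$, write $\psi(u)=\langle g,u-z\rangle+h(u)-h(z)$. Convexity gives

$$\Phi(u,w)-\Phi(z,w)\ \ge\ \psi(u)\ \ge\ -\sigma(z,g)\|u-z\|,\qquad u\in Z. \tag{2.2}$$

Taking $u\in Z^*$ we get

$$E_k\le\sigma_kD_k. \tag{2.3}$$

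In particular, (2.1) is well defined. When only one iteration is discussed, we drop the index $k$ and mark the next iteration by $+$.

**Lemma 1.** *Let $E>0$, $p=z^+-z$ and $\theta=\|p\|/(\tau\sigma)$. Then $\theta\le1$,*

$$\psi(z^+)\le-\gamma\theta^2E,\qquad \sigma(z^+,g)\le\theta\sigma, \tag{2.4}$$

*and for every $u\in Z$*

$$\|z^+-u\|^2\le\|z-u\|^2-(2-\gamma)\tau E+2\tau\Phi(u,w). \tag{2.5}$$

**Proof.** By the definition of $P_\tau$, we have $-p/\tau\in g+\partial h(z^+)$. This gives the second inequality in (2.4), as well as

$$\langle p,z^+-u\rangle\le\tau\big(\psi(u)-\psi(z^+)\big).$$

With $u=z$ we obtain $\psi(z^+)\le-\|p\|^2/\tau=-\gamma\theta^2E$. Since $\psi(z^+)\ge-\sigma\|p\|$, it follows that $\theta\le1$. For general $u$,

$$\|z^+-u\|^2-\|z-u\|^2=2\langle p,z^+-u\rangle-\|p\|^2\le2\tau\psi(u)+2\tau\sigma\|p\|-\|p\|^2\le2\tau\psi(u)+\tau^2\sigma^2.$$

Now $\psi(u)\le\Phi(u,w)-E$ by (2.2), and $\tau^2\sigma^2=\gamma\tau E$. □

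Thus the Fejér property of [6] is preserved. The distance to each saddle point is non-increasing, and

$$D_{k+1}^2\le D_k^2-(2-\gamma)\tau_kE_k. \tag{2.6}$$

## 3. Rate of convergence

The first inequality in (2.4) is useful when $\theta$ is large, and the second when $\theta$ is small. The next lemma combines them.

**Lemma 2.** *Let $V_j,Q_j$, $0\le j\le k$, be positive numbers with $V_j\le DQ_j$. Suppose that for $j<k$ there are $\theta_j,e_j\ge0$ such that*

$$V_{j+1}\le(1-\gamma\theta_j^2+\gamma e_j)V_j,\qquad Q_{j+1}\le(\theta_j+e_j)Q_j.$$

*Then*

$$k\le\log_\beta\frac{DQ_0}{V_k}+4\sum_{j<k}e_j.$$

**Proof.** Let $\omega=1/(2\beta-1)\in(0,1)$, so that $1-\omega=2\omega\gamma/\beta$. Completing the square yields

$$\omega(1-\gamma\theta^2)+(1-\omega)\theta=\frac1\beta-\omega\gamma\Big(\theta-\frac1\beta\Big)^2.$$

Put $\Psi_j=V_j^\omega Q_j^{1-\omega}$. By the weighted inequality of arithmetic and geometric means,

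$$\frac{\Psi_{j+1}}{\Psi_j}\le\frac{1+\kappa e_j}{\beta},\qquad \kappa=\beta(\omega\gamma+1-\omega)=\frac{\beta(\beta-1)(\beta+2)}{2\beta-1}.$$

We have $\kappa\le8(\beta-1)/(\beta+1)\le4\ln\beta$, the first inequality being equivalent to $(\beta-2)(\beta^2+5\beta-4)\le0$. Hence $\Psi_{j+1}\le\beta^{4e_j-1}\Psi_j$. It remains to multiply these inequalities and to use $\Psi_0\le D^\omega Q_0$ and $\Psi_k\ge D^{\omega-1}V_k$. □

Fix $\rho>0$ and consider the regularized gap (cf. Fukushima [2] and Ruszczyński [16])

$$V(z)=\max_{u\in Z}\Big\{\Phi(z,u)-\frac\rho2\|u-z\|^2\Big\}.$$

Concavity of $\Phi(z,\cdot)$ and $\Phi(z,z)=0$ imply that

$$V(z)\ge t\,\Phi(z,u)-\frac\rho2t^2\|u-z\|^2,\qquad u\in Z,\ 0\le t\le1. \tag{3.1}$$

So $V\ge0$, with equality exactly on $Z^*$. In the rest of this section we assume the following.

**(B1)** $K$ is differentiable, and $F=(\nabla_xK,-\nabla_yK)$ is $\lambda$-Lipschitz on $Z$.

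**(B2)** For all $k$, $\ E_k\ge V(z^k)$ and $E_k\ge\frac\rho2\|w^k-z^k\|^2$.

Define

$$r(z)=\sigma(z,F(z)),\qquad \Lambda=\frac{(\lambda+\rho)^2}{\rho},\qquad M=4\Big(1+\frac{2\lambda}\rho\Big)r(z^0)D,\qquad T_k=\sum_{j<k}\tau_j.$$

**Theorem 1.** *Assume (B1)–(B2). If $E_0,\dots,E_k$ are positive, then*

$$\sqrt k\ \le\ 52\sqrt{\frac{\Lambda T_k}{\gamma}}+\sqrt{\log_\beta^+\frac{M}{E_k}}. \tag{3.2}$$

**Proof.** We shall apply Lemma 2 to

$$V_j=V(z^j),\qquad Q_j=r(z^j)+2\lambda\sqrt{2V_j/\rho}.$$

Condition (B2) and inequality (3.1) with $u=w$ and $t=1/2$ give

$$V\le E\le4V. \tag{3.3}$$

Applying (B1) to each of the two components of $G$, we get

$$\|G(z,u)-F(z)\|\le\lambda\|u-z\|,\qquad z,u\in Z. \tag{3.4}$$

Let $\Delta=\sqrt{2E/\rho}$. Then $\|w-z\|\le\Delta$, and so $\sigma\le r(z)+\lambda\Delta\le Q$. Together with (2.3), (2.6) and (3.3), this shows that $0<V_j\le DQ_j$.

Now consider one iteration, and put

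$$s=(\lambda+\rho)\Delta/\sigma,\qquad v=\sqrt{V^+/V}.$$

Note that $s^2=2\Lambda\tau/\gamma$. Since $\|p\|\le\gamma E/\sigma\le\rho\Delta^2/\sigma$, we have

$$\|p\|\le s\Delta,\qquad (\lambda+\rho)\Delta\|p\|\le\gamma sE. \tag{3.5}$$

Let $u$ attain the maximum in $V(z^+)$. The maximized function is $\rho$-strongly concave and vanishes at $z^+$. Therefore $\frac\rho2\|u-z^+\|^2\le V^+$, and

$$\|u-z^+\|\le\sqrt{2V^+/\rho}\le v\Delta.$$

By (3.4), (3.5) and (B1),

$$\|F(z^+)-g\|\le\lambda\Delta(1+s),\qquad \|G(z^+,u)-g\|\le\lambda\Delta(1+s+v). \tag{3.6}$$

We first estimate $V^+$. Inequality (2.2), written at the point $z^+$, gives

$$\Phi(z^+,u)-\Phi(z,u)\le\psi(z^+)+\langle G(z^+,u)-g,\,p\rangle.$$

Moreover,

$$\tfrac\rho2\|u-z\|^2-\tfrac\rho2\|u-z^+\|^2\le\rho\Delta(v+s)\|p\|.$$

The left-hand sides add up to at least $V^+-V$. Using (2.4), (3.5) and (3.6), we conclude that

$$V^+-V\le-\gamma\theta^2E+\gamma s(1+s+v)E.$$

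By (3.3),

$$v^2\le1-\gamma\theta^2+4\gamma s(1+s+v). \tag{3.7}$$

Next, (2.4) and (3.6) yield $r(z^+)\le\theta\sigma+\lambda\Delta(1+s)$. Hence

$$Q^+\le\theta\sigma+\lambda\Delta(1+s+2v)\le\big(\theta+s(1+s+2v)\big)Q. \tag{3.8}$$

As $\gamma<2$, inequality (3.7) implies $(v-4s)^2\le1+8s+24s^2\le(1+5s)^2$, so $v\le1+9s$. Thus (3.7) and (3.8) give the hypotheses of Lemma 2 with $e_j=8s_j+40s_j^2$.

By (2.2) with $w=z$, we have $\Phi(z,u)\le r(z)\|u-z\|$ for all $u\in Z$. Consequently $V(z)\le r(z)^2/(2\rho)$ and $Q_0\le(1+2\lambda/\rho)r(z^0)$. With (3.3), this gives $DQ_0/V_k\le M/E_k$.

Put $\ell=\log_\beta^+(M/E_k)$ and $S=\sum_{j<k}s_j^2=2\Lambda T_k/\gamma$. Lemma 2 and the Cauchy–Schwarz inequality give

$$k\le\ell+32\sqrt{kS}+160S.$$

Equivalently, $(\sqrt k-16\sqrt S)^2\le\ell+416S$. Since $\sqrt2\,(16+\sqrt{416})<52$, inequality (3.2) follows. □

No attempt has been made to optimize the constant 52. Below, $c_\gamma=52^2/(\gamma(2-\gamma))$.

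**Corollary.** *Assume (B1)–(B2), and let $E_0,\dots,E_k$ be positive.*

*(a) If $E_j\ge\varepsilon>0$ for all $j\le k$, then*

$$\sqrt k\le\sqrt{\frac{c_\gamma\Lambda D^2}{\varepsilon}}+\sqrt{\log_\beta^+\frac M\varepsilon}.$$

*(b) If the error bound $E_j\ge\mu D_j^2$ holds for all $j$, with some $\mu>0$, then*

$$\sqrt k\le\sqrt{\frac{c_\gamma\Lambda}{\mu}\ln\frac{D^2}{D_k^2}}+\sqrt{\log_\beta^+\frac{M}{\mu D_k^2}}.$$

*In this case the method stops at a saddle point or converges R-linearly to one.*

*(c) Suppose that $Z$ has finite diameter $\Omega$ and that $k\ge1$. Let $\Gamma(z)=\max_{u\in Z}\Phi(z,u)$ be the duality gap, and let $\bar w^k=T_k^{-1}\sum_{j<k}\tau_jw^j$. Then*

$$\Gamma(\bar w^k)\le\frac{104^2\Lambda\Omega^2}{2\gamma k}\qquad\text{or}\qquad \Gamma(z^k)\le\Big(M+\frac\rho2\Omega^2\Big)\beta^{-k/8}.$$

**Proof.** In case (a), inequality (2.6) gives $(2-\gamma)\varepsilon T_k\le D^2$. In case (b) it gives $D_k^2\le D^2\exp(-(2-\gamma)\mu T_k)$. Both estimates now follow from (3.2). The estimate in (b) forces $D_k$ to decay geometrically, and the Fejér property gives $\|z^j-z^k\|\le2D_k$ for $j\ge k$.

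For (c), summing (2.5) yields $\sum_{j<k}\tau_j\Phi(w^j,u)\le\Omega^2/2$ for all $u\in Z$. By convexity, $\Gamma(\bar w^k)\le\Omega^2/(2T_k)$. If $E_k\ge M\beta^{-k/4}$, then (3.2) implies $T_k\ge\gamma k/(104^2\Lambda)$, which proves the first alternative. Otherwise $V(z^k)<M\beta^{-k/4}$, and the second follows from (3.1) with $t=\beta^{-k/8}$. □

## 4. Examples of perturbation

We take the three perturbations in the order of [6].

**Example 1: *Gradient steps***

Assume (B1). Let $\lambda_0\le\lambda$ be a Lipschitz constant on $Z$ of $\nabla_xK$ with respect to $x$ and of $\nabla_yK$ with respect to $y$. Take

$$w=P_\alpha(z-\alpha F(z)),\qquad \alpha>0,\quad \alpha\lambda_0\le1.$$

Then (B2) holds with $\rho=1/\alpha$. Indeed, let $\psi$ be formed with $g=F(z)$. The point $w$ maximizes the $\rho$-strongly concave function $-\psi(u)-\frac\rho2\|u-z\|^2$, which vanishes at $z$. Its maximum is therefore at least $\frac\rho2\|w-z\|^2$. It is also at least $V(z)$, because $\Phi(z,u)\le-\psi(u)$. Finally, it is at most $E$, because $\Phi(w,z)\le\psi(w)+\frac{\lambda_0}2\|w-z\|^2$.

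**Example 2: *Gap maximization***

Suppose that $\Phi(z,\cdot)$ attains its maximum over $Z$ at a point $w(z)$, for each $z\in Z$. Here a direct argument is available, and (B1)–(B2) are not needed.

**Theorem 2.** *Let $w^k=w(z^k)$. Assume that $g(z)=G(z,w(z))$ satisfies*

$$\|g(z)-g(z')\|\le H\|z-z'\|^\nu,\qquad z,z'\in Z,$$

*with some $\nu\in[0,1]$. If $E_j\ge\varepsilon>0$ for all $j\le k$, then*

$$k\le\log_\beta\frac{\sigma_0D}{\varepsilon}+\frac{4H}{\gamma\varepsilon}\Big(\frac{\gamma D^2}{2-\gamma}\Big)^{\frac{1+\nu}2}k^{\frac{1-\nu}2}. \tag{4.1}$$

*If, in addition, $\nu=1$ and $E_j\ge\mu D_j^2$ for all $j\le k$, with $\mu>0$, then*

$$k\le\log_\beta\frac{\sigma_0D}{\mu D_k^2}+\frac{4H}{(2-\gamma)\mu}\ln\frac{D^2}{D_k^2}. \tag{4.2}$$

**Proof.** Put $l=\tau\sigma=\gamma E/\sigma$ and $e=Hl^\nu/\sigma=Hl^{1+\nu}/(\gamma E)$. Recall that $\|p\|\le l$. By the choice of $w$, we have $\Phi(z,w^+)\le E$. Hence (2.2), written at $z^+$, and (2.4) give

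$$E^+\le E+\psi(z^+)+\langle g^+-g,p\rangle\le(1-\gamma\theta^2+\gamma e)E,$$

$$\sigma^+\le\sigma(z^+,g)+\|g^+-g\|\le(\theta+e)\sigma.$$

By (2.3), Lemma 2 applies with $V_j=E_j$ and $Q_j=\sigma_j$.

Since $l_j^2=\gamma\tau_jE_j$, inequality (2.6) gives $\sum_j l_j^2\le\gamma D^2/(2-\gamma)$. Bounding $\sum_{j<k}l_j^{1+\nu}$ by Hölder's inequality proves (4.1). For $\nu=1$ we have $\sum_{j<k}e_j=HT_k$, and (4.2) follows from $D_k^2\le D^2\exp(-(2-\gamma)\mu T_k)$. □

Inequality (4.1) implies that

$$k\le\max\Big\{2\log_\beta\frac{\sigma_0D}{\varepsilon},\ \frac{\gamma D^2}{2-\gamma}\Big(\frac{8H}{\gamma\varepsilon}\Big)^{2/(1+\nu)}\Big\}.$$

The method uses neither $H$ nor $\nu$. For $\nu=0$, the constant $H$ measures the variation of the subgradients, not their size.

If $L=f(x)+h_1(x)$ does not depend on $y$, then $w(z)$ is a minimizer, and only the optimal value $L^*$ has to be known. For differentiable $f$ we obtain the proximal gradient method with the stepsize

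$$\tau=\frac{\gamma\,(L(x)-L^*)}{\operatorname{dist}^2\big(0,\nabla f(x)+\partial h(x)\big)}.$$

For instance, if $X=R^n$, $h_1$ is the $\ell_1$ norm and $g=\nabla f(x)$, the denominator equals

$$\sum_{x_i\ne0}(g_i+\operatorname{sign}x_i)^2+\sum_{x_i=0}\max(|g_i|-1,0)^2.$$

The order $\varepsilon^{-2/(1+\nu)}$ is the one known for Polyak's stepsize without constraints, where it is attained for $0<\nu\le1$ [5, Theorem 3.3]. The case $h_1=0$, $\gamma=\nu=1$ of (4.1) gives (1.2).

**Example 3: *Proximal mappings***

Let $w$ attain the maximum in $V(z)$. This amounts to one regularized problem in $\xi$ and one in $\eta$. Then $E=V(z)+\frac\rho2\|w-z\|^2$, so (B2) holds. Under (B1), Theorem 1 therefore applies for every $\rho>0$, and no Lipschitz constant has to be known.

## 5. An application to linear programming

In [6], method (1.1) is applied to $L(x,y)=c^Tx+y^T(b-Ax)$. The sets $X$ and $Y$ are boxes, the cones are defined by the active bounds, and the perturbations are gradient steps with $\alpha=1$, whatever the norm of $A$.

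This is an instance of (2.1). Since $\lambda_0=0$ and $\lambda=\|A\|$, Theorem 1 applies for every $\alpha>0$, with $\Lambda=(1+\alpha\|A\|)^2/\alpha$. The vectors $b$ and $c$ enter part (a) of the Corollary only through $D$ and the logarithm.

**Theorem 3.** *Suppose that the linear program has an optimal solution. For every $\alpha>0$, method (1.1) with gradient perturbations and the cones of active bounds stops at a saddle point or converges R-linearly to one.*

**Proof.** The mapping $N(z)=z-[z-\alpha F(z)]_Z$ is piecewise affine, and its zero set is $Z^*\ne\emptyset$. By Robinson's theorem on polyhedral multifunctions [15], there are $\kappa,\delta>0$ such that $\operatorname{dist}(z,Z^*)\le\kappa\|N(z)\|$ whenever $\|N(z)\|\le\delta$. Since $D_k\le D$, we get $D_k\le\max(\kappa,D/\delta)\|N(z^k)\|$ for all $k$. By (B2), $E_k\ge\|N(z^k)\|^2/(2\alpha)$, so part (b) of the Corollary applies. □

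No uniqueness or nondegeneracy of the solution is required.

## 6. Examples of slow convergence

**Example 4: *The leading term, and the method without cones***

Take $L=cx_1-ayx_2$, where $a,c>0$, $x_1\ge0$, and $x_2,y$ are free. Use gradient perturbations and start with $x_1=0$. With or without the cone, $x_1$ stays at zero, and direct calculation gives

$$E_k=\alpha a^2D_k^2,\qquad D_{k+1}^2=\big((1-\tau_k\alpha a^2)^2+\tau_k^2a^2\big)D_k^2\ge D_k^2-2\tau_kE_k.$$

Choose $a$ so that $E_0=2\varepsilon$. Then $E_j\le2\varepsilon$ for all $j$. The inequality $E_k<\varepsilon$ means $D_k^2<D^2/2$, which requires $T_k>D^2/(8\varepsilon)$.

With the cone, $\sigma_k^2=a^2(1+\alpha^2a^2)D_k^2$, so $\tau_k\le\gamma\alpha$. At least $\rho D^2/(8\gamma\varepsilon)$ iterations are needed. For small $\varepsilon$ we have $\lambda=a\le\rho$ and $\Lambda\le4\rho$. Thus the order $\Lambda D^2/\varepsilon$ in the Corollary is attained.

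Without the cone, $\|d\|\ge c$ and $\tau_k\le2\gamma\varepsilon/c^2$. At least $c^2D^2/(16\gamma\varepsilon^2)$ iterations are needed. For fixed $a$, moreover, $\tau_k\to0$ and $D_{k+1}/D_k\to1$, so Theorem 3 fails as well.

**Example 5: *The base of the logarithm***

The expression $1-\theta-\gamma\theta^2$ vanishes at $\theta=1/\beta$. Take $\theta$ slightly smaller, so that

$$\delta=\frac{1-\theta-\gamma\theta^2}{\gamma(1-\theta^2)}\in(0,1).$$

Fix $N$, and put $\tau_k=\gamma\theta^{-k}$ and $T_k=\sum_{j<k}\tau_j$. Define positive numbers $c_i,t_i$ by

$$c_i^2=(1-\theta^2)\theta^{2i},\quad t_i=T_i+\delta\tau_i\quad(0\le i<N),\qquad c_N=\theta^{N},\quad t_N=T_N+\theta^{-N}.$$

Then $c_it_i\le2/(1-\theta)$. We minimize $L=\langle c,x\rangle$ on the cube $[0,3/(1-\theta)]^{N+1}$ by gap maximization, starting from $x_i^0=c_it_i$.

We claim that $x_i^k=c_i\max(t_i-T_k,0)$ for $k\le N$. At these points $\sigma_k^2=\sum_{i\ge k}c_i^2=\theta^{2k}$. Also $E_N=\theta^N$, and for $k<N$

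$$E_k-E_{k+1}=(\delta c_k^2+\theta^{2k+2})\tau_k=\theta^k-\theta^{k+1}.$$

Hence $E_k=\theta^k$ and $\gamma E_k/\sigma_k^2=\tau_k$, which proves the claim by induction.

Here $H=0$, $\sigma_0=1$ and $D\le2\sqrt{N+1}/(1-\theta)$. For $\varepsilon=E_N$ we get

$$\ln(\sigma_0D/\varepsilon)\le N\ln(1/\theta)+O(\ln N).$$

Since $1/\theta$ can be arbitrarily close to $\beta$, inequality (4.1) is false for every base larger than $\beta$. As $\|c\|=1$, the case $\gamma=1$ shows the same for (1.2).

If $\rho=1/\alpha\le1/t_N$, the perturbations of Examples 1 and 3 also equal the minimizer $0$ and produce the same iterates. Then $\lambda=0$, $M=4D$, and $\Lambda=\rho$ can be made arbitrarily small. So $\beta$ is the best base in Theorem 1 too.

**Example 6: *The original update on a semidefinite cone***

On general sets, (2.1) cannot be replaced by (1.1). Let $X$ be the cone of positive semidefinite $2\times2$ matrices, with the Frobenius norm, and let $Y=R$. Take

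$$L=\tfrac12\|x+B\|^2-\tfrac12y^2,\qquad B=\operatorname{diag}(0.9,\,1.1),$$

with gradient perturbations and $0<\alpha<1$. The saddle point is $0$. The mapping $z\mapsto w$ is a $(1-\alpha)$-contraction fixing $0$, so $\|w-z\|\ge\alpha\|z\|$. By (B2) the error bound holds, and (2.1) converges linearly.

Now run (1.1) with the smallest cone. Put $\kappa=\alpha-\alpha^2/2$, let $|y|$ be sufficiently small, and suppose that

$$x=t\,aa^T,\qquad 0<t\le\gamma\kappa y^2/4,\qquad \|a\|=1,\qquad a\text{ is not an eigenvector of }B. \tag{6.1}$$

Let $b_{ij}$ be the entries of $B$ in an orthonormal basis starting with $a$. Then $b_{11},b_{22}\in[0.9,1.1]$ and $0<|b_{12}|\le0.1$. In this basis the cone consists of the symmetric matrices with a nonnegative $(2,2)$ entry. We find $\xi=0$, $\eta=(1-\alpha)y$, and

$$E=b_{11}t+\tfrac12t^2+\kappa y^2,\qquad d_x=-\begin{pmatrix}t+b_{11}&b_{12}\\ b_{12}&0\end{pmatrix},\qquad d_y=-y.$$

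Thus $\kappa y^2\le E\le1.6\,\kappa y^2$ and $0.8\le\|d\|^2\le1.25$, which gives

$$0.8\,\gamma\kappa y^2\le\tau\le2\gamma\kappa y^2,\qquad t<\tau/3.$$

The matrix $S=x+\tau d_x$ has $S_{11}<0$, $S_{22}=0$ and $S_{12}\ne0$. It therefore has exactly one positive eigenvalue $t^+$, and $t^+\le|S_{12}|\le\gamma\kappa y^2/5$. Since $y^+=(1-\tau)y$ and $\tau$ is small, $t^+\le\gamma\kappa(y^+)^2/4$. Furthermore,

$$S=\tau(b_{22}I-B)+(t-\tau t-\tau b_{22})\,aa^T,$$

and the last coefficient is negative. A common eigenvector of $S$ and $B$ would be parallel or orthogonal to $a$, which (6.1) excludes.

Hence (6.1) holds again at the next iterate, and so at all of them. It follows that $(y^{k+1})^{-2}-(y^k)^{-2}$ stays between two positive constants, and $|y^k|$ is of exact order $k^{-1/2}$.
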